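# The learning efficiency of multiple-layered neural networks with nonlinear units

Claude

*Autonomous unpublished manuscript*

**Keywords:** Singular learning theory; Learning coefficient; Deep nonlinear networks; Jet schemes

**Abstract.** Aoyagi determined the learning coefficients of deep linear networks and found that they decrease with depth. We treat networks of arbitrary depth with a nonlinear analytic activation, such as tanh, with or without biases. We give an explicit formula in which the linear coefficients of consecutive groups of layers are averaged with geometric weights. If all widths are at most $H$ and the true function has $r$ units per hidden layer, the formula gives the learning coefficient up to $O(rH+H^2/\log H)$. For tanh and logistic networks with large, nearly equal widths and a constant true function, it is exact. Consequently, depth lowers the learning coefficient of nonlinear networks too. For large equal widths and large depth $L$, a tanh network is as efficient as a linear network of depth $(2-\sqrt3)L$.

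## 1. Introduction

Layered neural networks are singular statistical models. Many parameters represent one function, and the number of parameters does not measure the cost of learning.

As an example, take $Y=A_L\cdots A_1X+(\text{noise})$ with $H\times H$ matrices, and let the true function be zero. Aoyagi (2024) showed that the learning coefficient is $\frac{H^2}{4}(1+\frac1L)$ plus a rounding term. It decreases to $H(H+1)/4$ although the number of parameters grows, and she proposed this as a reason for the efficiency of deep models. Her proof uses changes of basis in the hidden layers. A nonlinear activation destroys these symmetries, so the proof does not tell us whether the phenomenon survives.

In general, let $K(w)$ be the Kullback function of a realizable model and $\varphi$ its prior. The learning coefficient is

$$\lambda=\sup\Big\{c:\int K(w)^{-c}\varphi(w)\,dw<\infty\Big\}.$$

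Under the standard conditions of Watanabe (2009), with $n$ samples, the excess free energy is $\lambda\log n+O_p(\log\log n)$ and the expected Bayes generalization error is $\lambda/n+o(1/n)$.

For linear networks, Aoyagi's theorem extends Aoyagi and Watanabe (2005b). Pepin Lehalleur and Rimányi (2024) identified $2\lambda$ with a codimension, and Treisman (2026) treated products of two and three matrices by counting arcs. For one nonlinear hidden layer, there are upper bounds, and exact values for one input or few hidden units (Aoyagi & Watanabe, 2005a; Aoyagi, 2013, 2019; Kurumadani, 2026). Aoyagi (2025) considers ReLU units. For deep nonlinear networks, Nagayasu and Watanabe (2023) bound the free energy with ReLU units from above, and Graziani (2026) computes $\lambda$ for polynomial networks when the parametrization has maximal rank along the true fibre. To our knowledge, the published results do not determine even the leading term of $\lambda$ for a deep tanh network whose widths are all large.

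We determine that term, and in a range of architectures the exact value. Section 2 collects facts on thresholds and jets. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Log canonical threshold and jets

**Definition 1.** For an analytic function $K\ge0$, let $\lambda_{w^\circ}(K)$ be the supremum of the $c$ for which $K^{-c}$ is integrable near $w^\circ\in\mathbf R^d$. For an ideal $I$ of analytic germs at $w^\circ$, let $\operatorname{lct}(I)$ be its complex log canonical threshold. It is normalized so that the maximal ideal $\mathfrak m$ has $\operatorname{lct}(\mathfrak m^N)=d/N$.

Put $\mathcal O=\mathbf C[t]/(t^m)$. Let $Z_m(I)$ be the set of points of $w^\circ+t\mathcal O^d$ at which $I$ vanishes. Its codimension is taken in the complex vector space $\mathcal O^d$. We use three known facts.

* If $I$ has real generators $g_i$, then $2\lambda_{w^\circ}(\sum g_i^2)\ge\operatorname{lct}(I)$. This follows by complexifying a real resolution (Saito, 2007; Treisman, 2026, §2.2).
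* $\operatorname{lct}(I+I')\le\operatorname{lct}(I)+\operatorname{lct}(I')$ (Demailly & Kollár, 2001, Theorem 2.9).
* If $I$ contains a power of $\mathfrak m$, then $\operatorname{lct}(I)=\operatorname{codim}Z_m(I)/m$ for all sufficiently divisible $m$ (Mustață, 2002, Corollary 3.4).

Throughout, the input $X$ has a density with compact support.

**Lemma 1.** *Let $h(x,w)$ be a vector-valued function, real analytic everywhere. Put $K(w)=\frac12E\|h(X,w)\|^2$ and suppose $K(w^\circ)=0$. Then each Taylor coefficient of $h(\cdot,w)$ at $x=0$ is $O(\sqrt{K(w)})$ near $w^\circ$. The ideal $I$ of these coefficients satisfies*

$$2\lambda_{w^\circ}(K)\ge\liminf_{m\to\infty}\frac{\operatorname{codim}Z_m(I)}m.$$

**Proof.** Let $I'$ be generated by the germs $E[\psi(X)\cdot h(X,w)]$ with $\psi$ bounded. Each element of $I'$ is $O(\sqrt K)$.

The quotient by $I'+\mathfrak m^N$ is finite-dimensional. The class in it of a component of $h(x,\cdot)$ is analytic in $x$ and integrates to zero against every bounded function. It vanishes on a set of positive measure, hence identically. Differentiating at $x=0$ gives $I\subset I'+\mathfrak m^N$ for all $N$. So $I\subset I'$ by Krull's theorem.

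The first two facts now give $2\lambda_{w^\circ}(K)\ge\operatorname{lct}(I+\mathfrak m^N)-d/N$. Apply the third, use $Z_m(I+\mathfrak m^N)\subset Z_m(I)$, and let $N\to\infty$. □

**Definition 2.** The *$u$-th digit* of $y\in\mathcal O^e$ is its coefficient of $t^u$. Its *order* is the position of the first nonzero digit, with $\operatorname{ord}0=m$. For a submodule $S$ and $0\le u<m$, let $N_S(u)$ be the dimension of the space of $u$-th digits of $S\cap t^u\mathcal O^e$. We write $\langle N,N'\rangle=\sum_{u=0}^{m-1}N(u)N'(u)$.

By the Smith normal form, $N_S(u)$ is the number of Smith exponents of $S$ that are at most $u$. It is also the minimal number of generators of $S$ modulo $t^{u+1}$. Moreover, $\dim_{\mathbf C}S=\sum_uN_S(u)$.

**Definition 3.** Let $z$ be a point of a complex vector space $V$ defined over a countable field $\Bbbk\subset\mathbf C$. Put

$$\operatorname{cd}(z)=\dim V-\operatorname{trdeg}_\Bbbk\Bbbk(z).$$

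Write $\operatorname{cd}(z\mid z')$ when $\Bbbk$ is replaced by $\Bbbk(z')$.

The codimension of an algebraic set defined over $\Bbbk$ is the minimum of $\operatorname{cd}$ on it. We have $\operatorname{cd}(z,z')=\operatorname{cd}(z')+\operatorname{cd}(z\mid z')$. Enlarging the field cannot decrease $\operatorname{cd}$, and a linear surjection over $\Bbbk$ cannot increase it.

## 3. Multiple-layered neural networks with nonlinear units

Fix $L\ge2$ and widths $H_0,\dots,H_L$, listed from input to output. Let $H=\max_lH_l\ge2$. For $H_l\times H_{l-1}$ matrices $A_l$, define

$$y_0=x,\qquad z_l=A_ly_{l-1}+b_l,\qquad y_l=\sigma(z_l),\qquad f_w(x)=z_L.$$

Put $\iota=1$ if the biases $b_l$ are parameters, and $\iota=0$ if they are fixed at zero. The model is $Y=f_w(X)$ plus standard Gaussian noise, so $K(w)=\frac12E\|f_w(X)-f^*(X)\|^2$.

The activation $\sigma$ acts coordinatewise, is real analytic on $\mathbf R$, and is not affine. Let $Q(\beta)$ be the least $j\ge2$ with $\sigma^{(j)}(\beta)\ne0$, and put

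$$Q=Q(0),\qquad q=1/Q.$$

* If $\iota=0$, assume $\sigma(0)=0$ and $\sigma'(0)\neq0$. Examples are tanh ($Q=3$), GELU and SiLU ($Q=2$).
* If $\iota=1$, assume $\sigma'(\beta)\ne0$ and $Q(\beta)\le Q$ for all $\beta$. Examples are tanh and the logistic function ($Q=3$), and softplus ($Q=2$).

The true function is $f^*=f_{w^*}$, where $w^*$ uses only $r<\min_lH_l$ units of each hidden layer. This means that all other hidden units have zero incoming weights, outgoing weights and bias. No genericity is assumed. If $r=0$, then $f^*$ is constant, and it is zero when $\iota=0$. The prior is smooth, has compact support, and is positive at $w^*$.

**Definition 4.** For $1\le i\le j\le L$, let

$$c(i,j)=\min\sum_{l=i-1}^{j-1}(\kappa_{l+1}-\kappa_l)(H_l-\kappa_l),\tag{1}$$

the minimum being over integers $0=\kappa_{i-1}\le\kappa_i\le\dots\le\kappa_j=H_j$ with $\kappa_l\le H_l$. Let

$$\Gamma(j)=\min_{j=s_0\ge s_1\ge\cdots\ge1}\ \sum_{k\ge0}q^k\Big[(1-q)\,c(s_{k+1},s_k)+\iota q\sum_{s_{k+1}\le l<s_k}H_l\Big],\tag{2}$$

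where the $s_k$ are integers. Put

$$\Gamma=\Gamma(L),\qquad\Lambda=\frac{\Gamma+\iota H_L}2.$$

The sum in (1) is the codimension of the manifold on which $\operatorname{rank}(A_j\cdots A_{l+1})=\kappa_l$ for $i-1\le l<j$. So $c(i,j)$ is the codimension of $\{A_j\cdots A_i=0\}$, over $\mathbf R$ or $\mathbf C$. The number $c(i,j)/2$ is the learning coefficient of this linear network at the zero function, given in closed form by Aoyagi (2024, Theorem 1).

Separating the first term of (2) gives a finite recursion:

$$\Gamma(j)=\min\Big\{H_{j-1}H_j,\ \min_{i<j}\Big[(1-q)c(i,j)+q\Gamma(i)+\iota q\sum_{l=i}^{j-1}H_l\Big]\Big\}.\tag{3}$$

**Theorem 1.** *There is a constant $C$, depending only on $L$ and $Q$, such that for all widths and all $r$,*

$$\Lambda-C\Big(rH+\frac{H^2}{\log H}\Big)\le\lambda\le\Lambda+CrH.$$

If all widths are comparable, $\Lambda$ has order $H^2$. Then $\lambda/\Lambda\to1$ for every true network with $r=o(H)$.

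**Theorem 2.** *Let $Q\ge3$ and $r=0$. There are $\delta>0$ and $H_*$, depending only on $L$ and $Q$, such that*

$$\lambda=\Lambda$$

*whenever $H\ge H_*$ and $H_l\ge(1-\delta)H$ for all $l$.*

**Remark 1.** A signal of size $\eta$ sees the network as linear up to an error $\eta^Q$. A group of layers with nearly vanishing matrix product can therefore shrink it from $\eta$ to $\eta^Q$. Formula (2) is the cheapest way to chain such groups. For $L=2$, upper bounds of this kind are due to Aoyagi (2013, 2019). The main content of the theorems is that no other degeneration is cheaper, including duplicated units and cancellations between layers.

For $n$ square matrices of size $H$, the sum in (1) is $\frac12\big(H^2+\sum(\kappa_{l+1}-\kappa_l)^2\big)$. Its minimum is

$$c_H(n)=\frac{H^2}2\Big(1+\frac1n\Big)+\frac{e(n-e)}{2n},\qquad e=H\bmod n.\tag{4}$$

**Corollary 1.** *Let all widths equal $H$.*

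*(1) If $L$ is fixed, $H\to\infty$ and $r=o(H)$, then*

$$\frac\lambda{H^2}\to\frac{1+\Theta_L}4,\qquad\Theta_L=(1-q)\min_{n_0+n_1+\dots=L-1}\ \sum_{k\ge0}\frac{q^k}{n_k+1},$$

*where the $n_k$ are nonnegative integers. The sequence $\Theta_L$ is strictly decreasing, and*

$$\lim_{L\to\infty}L\Theta_L=\frac{\sqrt Q+1}{\sqrt Q-1}.$$

*(2) If $\iota=r=0$, then for all $H$ and $L$,*

$$0\le\lambda-\frac{H(H+1)}4\le\frac{H(H-1)}4\,q^{\lfloor(L-1)/(H-1)\rfloor}.$$

**Example 1.** The limits of $\lambda/H^2$ begin as follows.

| $L$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| linear | 3/8 | 1/3 | 5/16 | 3/10 | 1/4 |
| $Q=3$ | 5/12 | 7/18 | 13/36 | 25/72 | 1/4 |
| $Q=2$ | 7/16 | 13/32 | 37/96 | 71/192 | 1/4 |

For tanh with $L=4$, $r=0$ and $H$ a large multiple of $6$, Theorem 2 gives exactly $\lambda=\frac{13}{36}H^2+\frac89\iota H$.

**Example 2.** Let $H_0=\dots=H_{L-1}=H$, $H_L\sim\mu H$ with $0<\mu\le1$, and $r=o(H)$. Let $H\to\infty$. For $i<L$, the limit of $c(i,L)/H^2$ decreases to $\mu-\mu^2/2$ as $L-i$ grows, and that of $\Gamma(i)/H^2$ decreases to $1/2$ as $i$ grows. By (3) and Theorem 1,

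$$\lim_{L\to\infty}\lim_{H\to\infty}\frac{2\lambda}{H^2}=\min\Big\{\mu,\ (1-q)\Big(\mu-\frac{\mu^2}2\Big)+\frac q2\Big\}.$$

The value $\mu$ comes from setting the last matrix to zero. Depth improves on it exactly when $\mu>1/(1+\sqrt Q)$. For linear units, depth improves on it for every $\mu$.

## 4. Proof of main theorems

We replace $b_l$ by the coordinate $\beta_l=z_l(0)$. This is an analytic change of variables with Jacobian one. Then $f_w=\beta_L+g_w$, where $g_w$ is a network without biases whose units have activations $z\mapsto\sigma(\beta+z)-\sigma(\beta)$. We call the signals of $g_w$ *centred*. If $\iota=0$, all $\beta_l$ vanish.

**Lemma 2.** *Increasing one width by one, within the bound $H$, increases $c(i,j)$ by at least $0$ and at most $H$.*

**Proof.** The smaller variety is a linear section of the larger complex cone, which gives the first bound. For the second, set all incoming or all outgoing weights of the new unit to zero. □

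### 4.1. The upper bound

**Lemma 3.** *We have $\lambda\le\Lambda+\frac32LrH$.*

**Proof.** First let $r=0$. Take a minimizing sequence in (2), an integer $n$, and a small radius $R$. For $\varepsilon\to0$, put

$$\varepsilon_k=\varepsilon^{q^k},\qquad\eta_k=\varepsilon_k/\varepsilon_{k+1}=\varepsilon^{(1-q)q^k}.$$

For $k=n,n-1,\dots,0$, we restrict the parameters near $w^*$ so that the centred preactivation of layer $s_k$ is $\varepsilon_kB_k\xi_k(x)$. Here $B_k$ ranges freely over the Frobenius ball of radius $R$. The vector $\xi_k$ does not depend on $B_k$ and is uniformly bounded on the support of $X$.

Start with $A_{s_n}=\varepsilon_nB_n$, whose Jacobian is at least $\varepsilon_n^{H^2}$. To pass from $k+1$ to $k$, put $i=s_{k+1}$ and $j=s_k$. If $i=j$, set $B_{k+1}=\eta_kB_k$. The Jacobian is $\eta_k^{c(i,i)}$.

Suppose $i<j$. When $\iota=1$, restrict $\beta_i,\dots,\beta_{j-1}$ to size $\varepsilon_{k+1}$. For $\beta,z=O(\varepsilon_{k+1})$,

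$$\sigma(\beta+z)-\sigma(\beta)=\sigma'(0)z+O(\varepsilon_k).$$

Put $M=A_{j-1}\cdots A_{i+1}B_{k+1}$ and $G=(MM^T+\eta_k^2\,\mathrm{Id})^{1/2}$. Both $G^{-1}M$ and $\eta_kG^{-1}$ have operator norm at most one. So the centred output of layer $j-1$ is $\varepsilon_{k+1}G\xi_k$ with $\xi_k$ bounded. Setting $A_j=\eta_kB_kG^{-1}$ gives the required form, with $\|A_j\|\le R$.

Since $\|A_jG\|^2=\|A_jM\|^2+\eta_k^2\|A_j\|^2$, the Jacobian of this substitution is at least a constant times

$$\operatorname{vol}\{A_j:\|A_j\|\le R,\ \|A_jM\|\le R\eta_k\}.$$

Integrate over $B_{k+1},A_{i+1},\dots,A_{j-1}$, which no later step restricts. The result is at least a constant times $\eta_k^{c(i,j)}$, because the set contains a tube around a piece of a manifold of codimension $c(i,j)$.

Finally, when $\iota=1$, restrict $\beta_L-f^*$ to size $\varepsilon$. We obtain $K=O(\varepsilon^2)$ on a set of prior mass at least a constant times $\varepsilon^{2\Lambda+q^nH^2}$. Thus $2\lambda\le2\Lambda+q^nH^2$ for every $n$.

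For $r>0$, keep the at most $3LrH$ coordinates attached to the true hidden units within $\varepsilon$ of their true values. Apply the construction to the remaining units and use Lemma 2. □

### 4.2. Jets of one layer

Fix any zero $w^\circ$ of $K$. The function $f^*-f^*(0)$ takes values in a subspace of dimension $r$. Project the output along that subspace. This replaces $H_L$ by $H_L-r$, which changes $\Lambda$ by $O(rH)$ by Lemma 2. We keep the notation $H_L$ and $g_w$ after the projection.

Let $Z$ be the set of matrices $A_l$ over $\mathcal O$, together with hidden biases $\beta_l\in\beta_l^\circ+t\mathcal O^{H_l}$ if $\iota=1$, for which $g_w=0$ in $\mathcal O[[x]]$. When $\iota=1$, the constant Taylor coefficient also fixes $\beta_L$. So Lemma 1 gives

$$2\lambda_{w^\circ}(K)\ge\iota H_L+\liminf_m\frac{\operatorname{codim}Z}m.\tag{5}$$

Our bounds will not depend on $w^\circ$, so by compactness they bound $\lambda$.

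Fix an integer $D\ge2$, let $m$ be large, and put

$$\rho=\lceil m/D\rceil,\qquad\nu=\big\lceil2^{QD/2}\sqrt{4H+6}\,\big\rceil,\qquad\gamma=(\nu+3)H.$$

Let $F$ be the free $\mathcal O$-module of polynomials in $x$ of degree at most $D$. Let $\mathcal R\subset tF$ consist of the polynomials whose degree-$j$ coefficients are divisible by $t^{\max(1,\rho j)}$ for every $j$. It is closed under multiplication, because $\rho D\ge m$. Write $p^\flat=p-p|_{x=0}$.

Suppose the centred inputs of a layer lie in $\mathcal R$ and span a module $U$, which has at most $H$ generators. Put $U^+=U\oplus\mathcal O$ if $\iota=1$, and $U^+=U$ otherwise. A unit is described by $p\in U^+\cap\mathcal R$, the sum of its centred preactivation and $\beta-\beta^\circ$. Its centred output is $\tau(p)^\flat\in\mathcal R$, where

$$\tau(z)=\sigma(\beta^\circ+z)-\sigma(\beta^\circ)=\tau^{[1]}z+\tau^{[Q']}z^{Q'}+\cdots,\qquad\tau^{[1]}\tau^{[Q']}\ne0,\quad2\le Q'\le Q.$$

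Codimensions of such $p$ are taken in $U^+$. The countable field $\Bbbk$ contains the coefficients of the inputs and of all the series $\tau$.

**Lemma 4.** *Let $\Delta$ be an irreducible variety of dimension at least $\nu$, consisting of complex polynomials of degree at most $D$. For $2\le j\le Q$, the powers $\zeta^j$, $\zeta\in\Delta$, span a space of dimension at least $2H+3$.*

**Proof.** The span is unchanged if we replace $\Delta$ by the closed cone $\Delta_e$ over it, of dimension $e\ge\nu$. Fix a monomial order. Given an irreducible cone $\Delta_i$ of dimension $i\ge1$, let $\mu_i$ be the largest monomial occurring on it. Let $\Delta_{i-1}$ be a component of the section on which the coefficient of $\mu_i$ vanishes. The monomials $\mu_e,\dots,\mu_1$ are distinct.

Choose a smooth point $\zeta_i\in\Delta_i$ with leading monomial $\mu_i$. By differentiation, the span contains $\zeta_i^{j-1}T_{\zeta_i}\Delta_i$. This space has $i$ distinct leading monomials, all divisible by $\mu_i$. A monomial of degree at most $QD$ has at most $2^{QD}$ divisors. So the span has at least $2^{-QD}\sum_{i\le e}i\ge2H+3$ leading monomials. □

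**Lemma 5.** *Let $p=(p_1,\dots,p_n)$ be units with a common $\tau$, and let $S$ be the span of the $\tau(p_h)^\flat$. Then*

$$\operatorname{cd}\big(p^\flat\mid p|_{x=0}\big)\ge\langle(N_U-N_S)_+,\,n-N_S\rangle,$$

*where $p^\flat$ is regarded as a point of $U^n$.*

**Proof.** By Nakayama's lemma, we can order the units so that, for each $u$, the first $N_S(u)$ outputs generate $S$ modulo $t^{u+1}$. Let $u_h$ be the least $u$ with $N_S(u)\ge h$, or $m$ if there is none. Let $S_h$ be the span of the first $h-1$ outputs. Then

$$\tau(p_h)^\flat\in S_h+t^{u_h}F.$$

Fix all constant terms and $p_1,\dots,p_{h-1}$. Consider two solutions $p',p''$ of this condition that agree modulo $t^u$. The $u$-th digit of $p'-p''$ lies in a fixed space of dimension $N_U(u)$. Moreover,

$$\tau(p')^\flat-\tau(p'')^\flat\equiv\tau^{[1]}(p'-p'')\pmod{t^{u+1}}.$$

So for $u<u_h$ this digit also lies in a fixed space of dimension at most $N_S(u)$. Counting digit by digit, the solutions have codimension at least $\sum_{u<u_h}(N_U(u)-N_S(u))_+$ in $U$. Sum over $h$, noting that $u<u_h$ holds for exactly $n-N_S(u)$ indices. □

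**Definition 5.** Let $\kappa':\{0,\dots,m-1\}\to\mathbf Z_{\ge0}$ be nonincreasing. A triple $(\kappa,a,v)$ is *admissible for $\kappa'$ at width $n$* if $1\le a\le v\le m$ are integers, $\kappa$ is nonincreasing with values in $\{0,\dots,n\}$, and

$$\kappa(u)=n\ \ (u<v),\qquad\kappa(u)\le\kappa'(u)\ \ (u\ge v),\qquad\kappa(u)=0\ \ (u\ge(Q-2)a+2v).$$

Its *cost* is

$$T=\langle\kappa'-\kappa,\,n-\kappa\rangle+\iota nv-\gamma(v-a).$$

The next lemma is the central step. We replace all units of a layer by independent copies of one unit, in a dimension-counting version of Hölder's inequality. The nonlinearity then forces the copies to span a module of full rank.

**Lemma 6.** *Let $p=(p_1,\dots,p_n)$, $n\le H$, be units with activations $\tau_1,\dots,\tau_n$. Let $S$ be the span of their centred outputs, and let $\kappa'$ be as in Definition 5. There are admissible triples $(\kappa^h,a_h,v_h)$, with $a_h=\operatorname{ord}p_h$ and costs $T^h$, such that*

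$$\operatorname{cd}(p)+\langle N_S,\kappa'\rangle\ge\frac1n\sum_{h=1}^n\big(\langle N_U,\kappa^h\rangle+T^h\big).$$

**Proof.** *Step 1: separating the units.* Put $d_j=\#\{u:\kappa'(u)\ge j\}$ for $j\ge1$. Consider the vector space of $\mathcal O$-linear maps $\chi:F\to\bigoplus_j\mathcal O/(t^{d_j})$. By the Smith normal form, those vanishing on $S$ form a subspace of codimension $\langle N_S,\kappa'\rangle$. Choose $\chi$ generic in that subspace over $\Bbbk(p)$. Then

$$\operatorname{cd}(p)+\langle N_S,\kappa'\rangle=\operatorname{cd}(p,\chi)\ge\frac1n\sum_h\big(\operatorname{cd}(\chi)+n\operatorname{cd}(p_h\mid\chi)\big).\tag{6}$$

It suffices to bound each summand. Fix $h$, and write $\tau=\tau_h$ and $a=\operatorname{ord}p_h\ge1$.

Let $v$ be the least $u$ such that the $u$-th digit of $p_h$ has transcendence degree greater than $\nu$ over $\Bbbk(\chi,\,p_h\bmod t^u)$. Put $v=m$ if there is none. Then $v\ge a$. Let $\Bbbk'$ be the algebraic closure of $\Bbbk(\chi,\,p_h\bmod t^v)$, and let $E$ be the Zariski closure of $p_h$ over $\Bbbk'$.

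The variety $E$ is irreducible. Its points $y$ lie in $U^+\cap\mathcal R$, agree with $p_h$ modulo $t^v$, and satisfy $\chi(\tau(y)^\flat)=0$. Also,

$$\operatorname{codim}E\le\operatorname{cd}(p_h\mid\chi)+\nu(v-a).\tag{7}$$

*Step 2: restoring the rank.* Put $u^*=(Q'-2)a+2v$, and suppose $u^*<m$. Let $S_E$ be the span of all $\tau(y)^\flat$, $y\in E$. We claim that $N_{S_E}(u^*)\ge H$.

Take $y_0\in E$ if $a<v$, and $y_0=0$ if $a=v$. For $y\in E$, let $\zeta$ be the $v$-th digit of $y-y_0$. These digits are dense in an irreducible variety of dimension greater than $\nu$. The remainder

$$\tau(y)-\tau(y_0)-\tau'(y_0)(y-y_0)\tag{8}$$

is a combination of terms $y_0^{i-j}(y-y_0)^j$ with $i\ge Q'$ and $2\le j\le i$. Such a term has order at least $ia+j(v-a)$, or vanishes. So (8) has order at least $u^*$. Up to a fixed nonzero constant, its $u^*$-th digit is

$$\bar y_0^{\,Q'-2}\zeta^2\quad\text{if }a<v,\qquad\qquad\zeta^{Q'}\quad\text{if }a=v,$$

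where $\bar y_0\neq0$ is the $a$-th digit of $y_0$. By Lemma 4, these digits span at least $2H+3$ dimensions.

On the other hand, (8) lies in the module generated by $S_E$, $\tau'(y_0)U$, and the three elements $1,\tau(y_0),\tau'(y_0)$. Modulo $t^{u^*+1}$, that module needs at most $N_{S_E}(u^*)+H+3$ generators. The claim follows.

Let $\bar S$ be the image of $S_E$ modulo $t^{u^*+1}$. By the claim, the tuples in $E^n$ whose outputs are linearly independent in $\bar S/t\bar S$ form a nonempty open set. Choose $p'$ in this set, generic over $\Bbbk'$. If $u^*\ge m$, choose any generic $p'\in E^n$.

Let $S'$ be the span of the outputs of $p'$, all with activation $\tau$, and put $N'=N_{S'}$. The units of $p'$ agree modulo $t^v$. Hence

$$N'(u)=0\ \ (u<a),\qquad N'(u)\le1\ \ (u<v),\qquad N'(u)=n\ \ (u\ge u^*).\tag{9}$$

*Step 3: counting.* By (7),

$$\operatorname{cd}(\chi)+n\operatorname{cd}(p_h\mid\chi)\ge\operatorname{cd}(p',\chi)-n\nu(v-a).\tag{10}$$

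If $\iota=1$, the constant terms of $p'$ agree modulo $t^v$ and vanish modulo $t^a$. They therefore have codimension at least $nv-(v-a)$. Lemma 5 and $\chi(S')=0$ now give

$$\operatorname{cd}(p',\chi)\ge\iota nv-(v-a)+\sum_u\big[(N_U-N')_+(n-N')+N'\kappa'\big].\tag{11}$$

Define $\kappa=n$ for $u<v$, and $\kappa=\min(n-N',\kappa')$ for $u\ge v$. By (9), the triple $(\kappa,a,v)$ is admissible. Compare the bracket in (11) with

$$N_U\kappa+(\kappa'-\kappa)(n-\kappa).\tag{12}$$

* For $u<a$, the two are equal.
* For $a\le u<v$, the bracket is at least (12) minus $2H$.
* For $u\ge v$, the bracket is at least $(N_U-N')\kappa+N'\kappa'$. This equals (12), because $(\kappa'-\kappa)(n-\kappa-N')=0$.

The total loss in (10), (11) and this comparison is at most $(n\nu+2H+1)(v-a)\le\gamma(v-a)$. Substitution in (6) finishes the proof. □

### 4.3. Induction over the layers

Put $\kappa_0\equiv0$ and $\kappa_L\equiv H_L$. A *chain* consists of triples $(\kappa_l,a_l,v_l)$, $1\le l<L$, each admissible for $\kappa_{l+1}$ at width $H_l$. Write $T_l$ for their costs, and define

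$$J=\sum_{l=0}^{L-1}\langle\kappa_{l+1}-\kappa_l,\,H_l-\kappa_l\rangle+\iota\sum_{l=1}^{L-1}H_lv_l,\qquad J'=J-\gamma\sum_{l=1}^{L-1}(v_l-a_l).$$

**Lemma 7.** *Let $w\in Z$ satisfy $A_1\equiv0\pmod{t^\rho}$. Then $\operatorname{cd}(w)$ is at least the average of $J'$ over $H_1$ chains, one for each row of $A_1$. In the chain of a row, $a_1$ is at most the order of that row.*

**Proof.** We prove the following for $l=L-1,\dots,1$.

*(Inductive statement)* Fix centred outputs of layer $l$ in $\mathcal R$, with span $U$. The parameters of the later layers that give output zero form a set of codimension at least

$$\min\Big(\langle N_U,\kappa_{l+1}\rangle+\sum_{j=l+1}^{L-1}T_j\Big),$$

the minimum being over successive admissible triples.

For $l=L-1$, the codimension is exactly $H_L\dim U$. For smaller $l$, take a point of the set. Let $p$ be its units in layer $l+1$, and let $S$ be the span of their outputs. The map from the parameters of that layer to $p$ is an affine surjection onto $(U^+)^{H_{l+1}}$, and is linear in the coordinates $A_{l+1}$ and $\beta_{l+1}-\beta^\circ_{l+1}$. By induction, for some triples, the point has

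$$\operatorname{cd}\ge\operatorname{cd}(p)+\langle N_S,\kappa_{l+2}\rangle+\sum_{j\ge l+2}T_j.$$

Lemma 6 gives the inductive statement.

For the first layer, let $U$ be $t^\rho$ times the module of linear forms. The parameters of this layer have codimension $\rho H_0H_1+\operatorname{cd}(p)$. Apply Lemma 6 once more, keeping the average. Since $\rho H_0H_1+\langle N_U,\kappa_1\rangle\ge\langle\kappa_1,H_0\rangle$, the lemma follows. □

**Lemma 8.** *Let $w\in Z$, and let $e$ be the number of Smith exponents of $A_1$ below $\rho$. There is $w'\in Z$ whose first matrix is divisible by $t^\rho$ and has at least $e$ rows of order $\rho$, such that*

$$\operatorname{cd}(w)\ge\operatorname{cd}(w')-2e\rho H.$$

**Proof.** The lattice $\{\xi\in\mathbf C[[t]]^{H_0}:A_1\xi\equiv0\bmod t^\rho\}$ has colength at most $e\rho$. Let $G$ be its basis matrix in Hermite form. It is triangular with diagonal entries $t^{n_i}$, where $\sum n_i\le e\rho$, and the other entries of row $i$ are polynomials of degree less than $n_i$. So $G$ has transcendence degree at most $e\rho H$.

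Obtain $w'$ by replacing $A_1$ with $A_1G$. Then $g_{w'}(x)=g_w(Gx)=0$. Given $G$ and $A_1G$, the matrix $A_1$ lies in an affine space of dimension at most $e\rho H$. This proves the inequality.

The image of $A_1G$ is $\operatorname{im}A_1\cap t^\rho\mathcal O^{H_1}$. So the $\rho$-th digit of $A_1G$ has rank at least $e$, and at least $e$ of its rows are nonzero. □

### 4.4. Minimization over chains

**Lemma 9.** *(1) Every chain has $J\ge(\Gamma-LH)m$.*

*(2) Let $Q\ge3$. There are $\alpha,\delta>0$, depending only on $L$ and $Q$, with the following property. If $H$ is large in terms of $L,Q$, and all $H_l\ge(1-\delta)H$, then each chain has a number $B$ with*

$$J\ge\Gamma m+\alpha H^2B,\qquad B\ge q\max_l(v_l-a_l).$$

*Moreover, $B\ge q^{L+1}m/2$ if $a_1\le q^Lm/2$.*

**Proof.** Extend $\kappa_l$ to real $u\in[0,m)$ by $\kappa_l(\lfloor u\rfloor)$, and put $v_L=m$. Let

$$P(u)=\sum_{l=0}^{L-1}(\kappa_{l+1}(u)-\kappa_l(u))(H_l-\kappa_l(u)).$$

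Admissibility makes every summand nonnegative. With $u_k=q^ku$, we have

$$J=\frac1{1-q}\int_{qm}^m\Psi(u)\,du,\qquad\Psi(u)=(1-q)\sum_{k\ge0}q^k\Big[P(u_k)+\iota\sum_{l<L:\,v_l>u_k}H_l\Big].$$

Fix $u\in[qm,m)$, and let $s_k$ be the least $l\ge1$ with $v_l>u_k$. This sequence is nonincreasing. Put $i=s_{k+1}$ and $j=s_k$. At the point $u_k$ we have $\kappa_j=H_j$, and $\kappa_l\le\kappa_{l+1}$ for $l<j$. Also $\kappa_{i-1}=0$, because either $i=1$ or $Qv_{i-1}\le u_k$. By (1),

$$P(u_k)\ge c(s_{k+1},s_k).\tag{13}$$

Adding factors enlarges the set where a product vanishes, so $c(s_1,s_0)\ge c(s_1,L)$. The bias terms in (2) total at most $LH$. Hence $\Psi(u)\ge\Gamma-LH$, which proves part (1).

For part (2), call a hidden layer $l$ *active at $k$* if

$$v_l\le u_k<(Q-2)a_l+2v_l.$$

The right endpoint is at most $Qv_l$, so each layer is active at no more than one $k$. Let $n_k$ count the layers $s_{k+1}\le l<s_k$ that are active at $k$. Then $\sum n_k\le L-1$. Call $u$ *good* if $\sum_{k\le L-2}n_k=L-1$, and *bad* otherwise. Let $B$ be the measure of the bad set.

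*Case 1: $u$ is good.* Then $s_0=L$, and every layer $s_{k+1}\le l<s_k$ has $v_l>u_{k+1}$. Its bias contributes at least $\iota q^{k+1}H_l$ to $\Psi(u)$. Together with (13), this gives $\Psi(u)\ge\Gamma$.

*Case 2: $u$ is bad.* For each $k$, let $i'-1$ be the last index below $s_k$ with $\kappa_{i'-1}(u_k)=0$. Then $i'\ge s_{k+1}$, and the layers $i'\le l<s_k$ are all active at $k$. By (1) and Lemma 2,

$$P(u_k)\ge c(i',s_k)\ge c_H(n_k+1)-(L+1)\delta H^2.$$

Some $n_k$ with $k\le L-2$ is zero. Raise it to one. If some $n_k$ with $k\ge L-1$ is positive, lower one such term by one. The new sequence $(n'_k)$ still has sum at most $L-1$.

We have $c_H(1)-c_H(2)=\lfloor H^2/4\rfloor$. No later difference $c_H(n)-c_H(n+1)$ is larger, since $c_H$ is nonincreasing and at least $H(H+1)/2$. So the change lowers $(1-q)\sum q^kc_H(n_k+1)$ by at least

$$(1-q)^2q^{L-2}\lfloor H^2/4\rfloor\ge2\alpha H^2,\qquad\alpha=(1-q)^2q^{L-2}/10.$$

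In (2), use the sequence with successive differences $n'_k$. Lemma 2 gives $\Gamma\le(1-q)\sum q^kc_H(n'_k+1)+LH$. Therefore

$$\Psi(u)\ge\Gamma+2\alpha H^2-(L+1)\delta H^2-LH\ge\Gamma+\alpha H^2,$$

if $\delta=\alpha/(2L+2)$ and $H\ge2L/\alpha$.

The two cases give $J\ge\Gamma m+\alpha H^2B$. It remains to bound $B$. Fix a hidden layer, drop its index, and put $v^*=Qv-(Q-2)(v-a)$. Any $u$ for which no $u_k$ lies in $[v,v^*)$ is bad.

If $Qv\le m$, multiply each point of $[v^*,Qv)$ by the power of $Q$ that brings it into $[qm,m)$. This map is injective, does not decrease measure, and takes bad values. Hence $B\ge(Q-2)(v-a)$.

If $Qv>m$, both $[qm,v)$ and $[v^*,m)$ are bad. Hence

$$B\ge v-qm+(m-v^*)_+\ge v-qv^*=q(Q-2)(v-a).$$

Since $Q\ge3$, in both cases $B\ge q(v-a)$.

Finally, let $a_1\le q^Lm/2$. If $v_1>q^Lm$, the last bound gives $B\ge q^{L+1}m/2$. Otherwise layer 1 is active at no $k\le L-2$, so $B=(1-q)m$. □

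**Proof of Theorem 1.** Lemma 3 is the upper bound. Lemmas 7, 8 and 9(1) give

$$\operatorname{codim}Z\ge(\Gamma-LH-L\gamma)m-2\rho H^2.$$

Take $D=\max\{2,\lfloor\log_2H/(2Q)\rfloor\}$. Then $\gamma=O(H^{7/4})$, and $\rho/m\to1/D=O(1/\log H)$. Now apply (5). □

**Proof of Theorem 2.** Put $\alpha'=\alpha q^{L+1}/4$ and fix $D\ge4/\alpha'$. For large $m$, we have $2\rho\le\alpha'm$, and in particular $\rho\le q^Lm/2$.

Since $D$ depends only on $L$ and $Q$, we have $\gamma=O(H^{3/2})$. Take $H$ so large that $LQ\gamma\le\alpha H^2/2$. Lemma 9(2) then gives $J'\ge\Gamma m+\alpha H^2B/2$. So every chain has $J'\ge\Gamma m$, and every chain with $a_1\le\rho$ has $J'\ge\Gamma m+\alpha'H^2m$.

For any $w\in Z$, Lemmas 7 and 8 now give

$$\operatorname{cd}(w)\ge\Gamma m+\frac e{H_1}\alpha'H^2m-2e\rho H\ge\Gamma m.$$

By (5), $\lambda\ge\Lambda$. Lemma 3 gives equality. □

**Proof of Corollary 1.** The limit in part (1) follows from Theorem 1 and (4), with $n_k=s_k-s_{k+1}$. Raising any $n_k$ strictly lowers the sum defining $\Theta_L$, so $\Theta_L$ is strictly decreasing.

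For each $N$, the Cauchy–Schwarz inequality gives

$$\sum_{k<N}\frac{q^k}{n_k+1}\ge\frac{\big(\sum_{k<N}q^{k/2}\big)^2}{L-1+N}.$$

Conversely, the integers $n_k=\lfloor(L-1)(1-\sqrt q)q^{k/2}\rfloor$ have sum at most $L-1$ and give $\sum q^k/(n_k+1)\le(1-\sqrt q)^{-2}/(L-1)$. Hence $L\Theta_L\to(1-q)/(1-\sqrt q)^2$, which is the stated value.

For the upper bound in part (2), use Lemma 3 with $n_k=H-1$ for $k<\lfloor(L-1)/(H-1)\rfloor$, noting that $c_H(H)=H(H+1)/2$. For the lower bound, the linear Taylor coefficient of $f_w$ is $\sigma'(0)^{L-1}A_L\cdots A_1$. Lemma 1 and Aoyagi's theorem give $\lambda\ge c_H(L)/2\ge H(H+1)/4$. □

## 5. Conclusions

We have expressed the learning coefficient of a deep nonlinear network through the coefficients of its linear subnetworks. The activation enters only through the integer $Q$. The formula is correct to leading order for all comparable widths and every true network of width $o(H)$, and it is exact under the hypotheses of Theorem 2.

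For equal widths, the advantage of depth found by Aoyagi survives the nonlinearity. Each added layer lowers the leading coefficient, and the limit of infinite depth is the linear one. For large $L$, the nonlinearity reduces the effective depth by the factor $(\sqrt Q-1)/(\sqrt Q+1)$. For unequal widths the two models differ qualitatively, as the threshold in Example 2 shows.

We have not determined the order $\theta$ of the pole, nor the leading term when the true network has width proportional to $H$. The bound $H_*$ given by our proof is very large. Whether $\lambda=\Lambda$ holds for small widths, or for $Q=2$, remains open.
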